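# The cost of matching covariates in distribution free regression testing. Comparison with rotation of residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze (2020) makes the regression empirical process distribution free by matching $p$-dimensional covariates with uniformly spread points and rotating the residuals in a few directions. For linear models and $p\ge2$, we ask how well the best matching can preserve the $L_2$-norm of the shift of this process under local alternatives. For designs uniform on $N$ points of an admissible lattice, every matching reduces some shift by a factor of at least $(\log N)^{p-1-o(1)}$. This exponent is attained if the model has an intercept and the target projection is suitably chosen. For a certain design with smooth but unbounded density, no matching has bounded loss. In contrast, a rotation of all the residuals, with the same null limit in $L_2$, has loss bounded uniformly over designs.

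## 1. Introduction. An illustrative example with two covariates

Consider testing the linear model
$$Y_i=\theta_1q_1(X_i)+\dots+\theta_dq_d(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with covariates in $[0,1]^p$, $p\ge2$. We condition on the covariates and assume only that their empirical distribution converges weakly to some $F$, the *design*. The errors are i.i.d. with mean 0 and variance 1. The functions $q_k$ are continuous and linearly independent in $L_2(F)$. The least squares residuals $\hat\epsilon_i$ define the process
$$\hat w_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\hat\epsilon_i\,\mathbb I_{(X_i\le x)},$$
whose limit depends on both the model and the design.

Khmaladze (2020) removes this dependence as follows. Take anchor points $\xi_1,\dots,\xi_n$ whose empirical distribution tends to the uniform one. Take also a *matching*, that is, a rearrangement $T_1,\dots,T_n$ of the anchors, which assigns $T_i$ to $X_i$. Fix continuous orthonormal functions $r_1,\dots,r_d$ on the cube. Let $\mathcal Q_n$ and $\mathcal R_n$ be the subspaces of $\mathbb R^n$ spanned by the vectors $(q_k(X_i))_i$ and $(r_k(T_i))_i$, respectively. Let $K$ be an orthogonal operator which maps $\mathcal Q_n$ onto $\mathcal R_n$ and fixes every vector orthogonal to $\mathcal S_n=\mathcal Q_n+\mathcal R_n$. With $\hat e=K\hat\epsilon$, put
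$$w_n^*(x)=\frac1{\sqrt n}\sum_{i=1}^n\hat e_i\,\mathbb I_{(T_i\le x)}.\tag{1}$$
For any matching, the covariance function of $w_n^*$ tends uniformly to that of $w^*$, the Brownian sheet projected orthogonally to $r_1,\dots,r_d$.

The matching is thus free to be chosen for the sake of power. Khmaladze minimises the total distance between matched points, so that the shift under an alternative is distorted little. We study how small the distortion can be made by any choice.

By an *alternative* we mean a continuous function $h$, orthogonal to all $q_k$ in $L_2(F)$. Adding $h(X_i)/\sqrt n$ to $Y_i$ adds non-random functions $H_n$ and $H_n^*$ to the processes $\hat w_n$ and $w_n^*$. The first of them converges in $L_2[0,1]^p$ to
$$H(x)=\int_{z\le x}h(z)\,dF(z).$$
Define the *loss* of a sequence of transformations as the smallest $\rho$ such that
$$\|H\|_2\le\rho\,\liminf_{n\to\infty}\|H_n^*\|_2\quad\text{for all alternatives }h,$$
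with $\rho=\infty$ if there is none. All $L_2$-norms of shifts refer to Lebesgue measure. A given deviation from the model produces a shift proportional to $\sqrt n$, so it takes $\rho^2$ times more observations to compensate for a loss $\rho$.

A small example shows that smooth matchings need not be good ones. Let $p=2$ and $d=1$, with $q_1=r_1=1$ and $K=I$, and let
$$X_i=\tfrac13\,(2\xi_{i1}+\xi_{i2},\ \xi_{i1}+2\xi_{i2}).$$
Then $F$ has density $f=3$ on a parallelogram. The matching $T_i=\xi_i$ is linear, and it is optimal for the quadratic cost. Take $h(x)=\cos(6\pi kx_1)$. The limit of $H_n^*(y)$ is
$$\int_0^{y_1}\!\!\int_0^{y_2}\cos 2\pi k(2z_1+z_2)\,dz_2\,dz_1=O(k^{-2}),$$
while integration by parts gives
$$H(x)=\frac{\sin(6\pi kx_1)}{6\pi k}\int_0^{x_2}f(x_1,z)\,dz+O(k^{-2}).$$
Letting $k\to\infty$, we see that the loss is infinite.

Now choose a third of the covariates at random and match them with nearby anchors. Scatter the others at random over the remaining anchors. Since $\int h\,dF=0$, the scattered points contribute nothing in the limit. Hence $H_n^*\to H/3$ for every alternative, and the loss is 3.

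Is there always a matching with finite loss? We show that there is not. Our results are as follows.

- For designs uniform on $N$ points of an admissible lattice, every sequence of matchings has loss at least $(\log N)^{p-1-o(1)}$. For a certain absolutely continuous design, every sequence of matchings has infinite loss (Sections 2 and 3).
- If the model has an intercept and the $r_k$ are suitably chosen, the exponent $p-1$ is attained on those lattice designs. Under the same conditions, every $N$-point design admits loss $O((\log N)^{3(p-1)/2})$, and every bounded density admits finite loss (Section 4).
- If $K$ may move all directions in $\mathbb R^n$, the loss can be bounded by a constant depending only on $p$ and $d$ (Section 5).

Other distribution free versions of $\hat w_n$ come from the martingale transformation of Khmaladze and Koul (2004) and from the unitary operators of Khmaladze (2016). For tests based on optimal transport ranks, Deb, Bhattacharya and Sen (2021) bound Pitman efficiency from below against particular families of alternatives, such as shifts in location. Janssen (2000) shows that any one test has appreciable local power in only finitely many directions. That concerns each of our two processes separately and does not control the ratio of their shifts.

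The closest results known to us belong to numerical integration. There, particular transformations of the cube are known to spoil discrepancy or bounded variation, and sufficient conditions for preserving them have been found. See Hlawka and Mück (1972), Aistleitner and Dick (2015), Basu and Owen (2016), and Li, Kang and Hickernell (2020). As the example shows, results about maps cannot settle our question, because matchings may converge to a coupling which is not a map. We know of no earlier lower bound covering all couplings. A combinatorial relative is the redundancy bound of Koutsoupias and Taylor (1998) for storing a planar lattice in blocks.

Below, $c$ and $C$ are positive constants which may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a box.

## 2. Lattice designs and spreading of their atoms

Call points $x_1,\dots,x_N\in[0,1]^p$ *$\delta$-separated* if
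$$\prod_{l=1}^p|x_{il}-x_{jl}|\ge\delta/N\qquad\text{for }i\ne j.$$
Admissible lattices provide such sets, cf. Frolov (1976). The integers of a totally real number field of degree $p$ form a lattice in $\mathbb R^p$ whose non-zero points satisfy $|z_1\cdots z_p|\ge1$. For $p=2$ one can take the points $(u+v\sqrt2,\,u-v\sqrt2)$ with $u,v\in\mathbb Z$. Multiplying the lattice by $cN^{-1/p}$, we find $N$ points in any prescribed open subcube which are $\delta$-separated, with $\delta$ independent of $N$.

A box of volume less than $\delta/N$ contains at most one point of a $\delta$-separated set. By subdivision,
$$\text{a box of volume }v\text{ contains at most }1+Nv/\delta\text{ points.}\tag{2}$$

Following Roth (1954), we use the Haar functions $\chi_R(x)=\prod_l\chi_{I_l}(x_l)$. Each factor is either the constant 1 on $[0,1)$, or equals $-1$ and $+1$ on the left and right halves of a dyadic interval of length $2^{-k_l}$. For a constant factor put $k_l=0$. The letter $R$ denotes both the index and the supporting half-open box.

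The *shape* of $R$ records the numbers $k_l$ and which factors are constant. Boxes of one shape partition the cube, and the number of shapes with $|R|=2^{-j}$ is of order $(j+1)^{p-1}$. With $\Delta(R,R')=\max_l|k_l-k_l'|$ we have
$$|R\cap R'|\le2^{-\Delta(R,R')}\max(|R|,|R'|).\tag{3}$$

Put $\tau_R(z)=|R|^{-1}\int_{x\ge z}\chi_R(x)\,dx$. Then $0\le\tau_R\le\mathbb I_R$. Also, $\tau_R\ge\eta^p$ at points of $R$ whose distance from every face is at least $\eta$ times the corresponding side. For any finite signed measure $\mu$,
$$\mu([0,x])=\sum_R\Big(\int\tau_R\,d\mu\Big)\chi_R(x)\quad\text{in }L_2[0,1]^p.\tag{4}$$

In the limit, a matching spreads each atom $x_i$ into a probability measure $\nu_i$ with density at most $N$. The atom lies in about $(\log N)^{p-1}$ dyadic boxes of a given volume near $1/N$. The measure $\nu_i$, however, has to divide its mass between such boxes. The next lemma measures the consequence. Throughout,
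$$L=(\log N)^{p-1},\qquad t=\log\log N.$$

**Lemma 1.** *Let $x_1,\dots,x_N$ be $\delta$-separated. Let $\nu_1,\dots,\nu_N$ be probability measures on the cube such that $N^{-1}\sum_i\nu_i$ has density at most $\Lambda$. For $h\in\mathbb R^N$ put*
$$H(x)=\frac1N\sum_ih_i\,\mathbb I_{(x_i\le x)},\qquad H^\nu(x)=\frac1N\sum_ih_i\,\nu_i([0,x]).$$
*If $N\ge N_0(p,\delta,\Lambda,D)$, then every subspace of $\mathbb R^N$ of codimension at most $D$ contains an $h$ with*
$$\|H\|_2=1,\qquad\|H^\nu\|_2\le\frac{Ct^{2p}}{L},\qquad\|H^\nu\|_\infty\le\frac{Ct^{2p}}{\sqrt L},$$
*where $C=C(p,\delta,\Lambda)$.*

We will use the following known fact, cf. Ball and Pajor (1990). Its short proof is recalled at the end of the section.

**Lemma 2.** *If finitely many vectors in an $m$-dimensional Euclidean space satisfy $\sum_k|v_k|^2\le S$, then there is a unit vector $b$ with $\max_k|\langle b,v_k\rangle|\le15\sqrt S/m$.*

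**Proof of Lemma 1.** *Step 1. A space of alternatives.* Choose a power of two $a$ with $L^2\le Na<2L^2$. Let $\mathcal A$ be the set of Haar indices with $|R|=a$. Its cardinality is $M\asymp L/a$. Define vectors in $\mathbb R^M$ and a matrix by
$$u_i=a^{-1/2}\big(\tau_R(x_i)\big)_{R\in\mathcal A},\qquad\Sigma=\frac1N\sum_iu_iu_i^T.$$
If $n_{ij}$ counts the $R\in\mathcal A$ containing both $x_i$ and $x_j$, then $0\le\langle u_i,u_j\rangle\le n_{ij}/a$.

Clearly $n_{ii}\le CL$. Let $i\ne j$, and let $R\in\mathcal A$ contain both points. The $p$ ratios $2^{-k_l}/|x_{il}-x_{jl}|$ are at least 1, and their product is at most $2L^2/\delta$. So each $k_l$ has at most $Ct$ possible values, and the last one is determined by the others. Therefore
$$|u_i|^2\le CL/a,\qquad\langle u_i,u_j\rangle\le Ct^{p-1}/a\quad(i\ne j).\tag{5}$$

By (2) and (3), summing over $R,R'\in\mathcal A$ which contain $x_i$,
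$$\sum_jn_{ij}^2\le\sum_{R,R'}\big(1+N|R\cap R'|/\delta\big)\le CL^2+CNaL\le CNaL.$$
Hence $\operatorname{tr}\Sigma^2=N^{-2}\sum_{i,j}\langle u_i,u_j\rangle^2\le CM$.

To bound the trace from below, fix a shape in $\mathcal A$. The boundary layers of relative thickness $\eta$ of its boxes are covered by $2p/a$ boxes of volume $\eta a$. By (2) they contain at most $2p/a+2p\eta N/\delta$ points. With $\eta=\min(1/4,\delta/(8p))$ and large $N$, this is at most $N/2$. Thus $\operatorname{tr}\Sigma\ge c_1M$ for some $c_1>0$.

Eigenvalues below $c_1/4$ contribute at most $c_1M/4$ to the trace. By the bound on $\operatorname{tr}\Sigma^2$, so do the eigenvalues above a large enough constant. Consequently, the eigenvectors with eigenvalues in a fixed interval $[c,C]$ span a space $E$ of dimension at least $4m$, for an integer $m\asymp M$.

For a unit vector $b\in E$ put $h_i=\langle b,u_i\rangle$. Keeping only the terms with $R\in\mathcal A$ in (4), we get
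$$\frac1N\sum_ih_i^2=\langle b,\Sigma b\rangle\le C,\qquad\|H\|_2\ge a|\Sigma b|\ge ca\ge\frac{cL}M.\tag{6}$$

*Step 2. Large and small boxes.* By (4), $H^\nu=\sum_R\alpha_R\chi_R$, where
$$\alpha_R=\frac1N\sum_ih_iw_{iR},\qquad0\le w_{iR}=\int\tau_R\,d\nu_i\le\nu_i(R).$$
Since $H^\nu$ is continuous, almost everywhere bounds will suffice for its supremum.

There are at most $CL/(Aa)$ indices with $|R|>Aa$. Choose the constant $A$ so that this is at most $m$, and impose on $b$ the linear conditions $\alpha_R=0$ for these indices.

By (6), $\max_i|h_i|\le C\sqrt N$, and so $|\alpha_R|\le C\sqrt N|R|$. The terms with $|R|<N^{-3}$ therefore add up to at most $CN^{-2}$ uniformly. This is $O(\|H\|_2/N)$.

From now on we consider only $N^{-3}\le|R|\le Aa$. These boxes have at most $C(\log N)^p$ shapes.

*Step 3. Heavy and light pairs.* Put $\kappa=(\log N)^{-2p-1}$. Call the pair $(i,R)$ *heavy* if $\nu_i(R)\ge\kappa$, and *light* otherwise. Write
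$$\alpha_R=\langle b,v_R\rangle+\langle b,v_R'\rangle,\qquad v_R,v_R'\in E,$$
where the two terms collect the heavy and the light pairs. The Cauchy–Schwarz inequality and (6) give
$$|v_R'|^2\le\frac{C\kappa}N\sum_i\nu_i(R)\le C\kappa|R|,$$
and hence
$$\sum_R|v_R'\log N|^2\le C\kappa(\log N)^{p+2}=C/L.\tag{7}$$

For the heavy pairs we use an overlap estimate in the manner of Córdoba and Fefferman (1975). Fix $i$, and let $S_i$ be the sum of $\nu_i(R)$ over those $R$ for which $(i,R)$ is heavy. There are at most $S_i/\kappa$ of them. With sums running over these boxes,
$$S_i^2\le\int\Big(\sum_R\mathbb I_R\Big)^2d\nu_i=\sum_{R,R'}\nu_i(R\cap R').$$
For $g\ge1$, the pairs with $\Delta(R,R')\le g$ contribute at most $Cg^pS_i$, because boxes of one shape are disjoint. The density of $\nu_i$ is at most $\Lambda N$, so by (3) the other pairs contribute at most $(S_i/\kappa)^2\Lambda NAa\,2^{-g}$. This is at most $S_i^2/2$ if $g$ is a large enough multiple of $t$. We conclude that $S_i\le Ct^p$.

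Put $y_R=N^{-1}\sum_{i:\,(i,R)\text{ heavy}}\nu_i(R)$, so that $\sum_Ry_R\le Ct^p$. The vector $v_R$ is the projection onto $E$ of $N^{-1}\sum_{i:\,(i,R)\text{ heavy}}w_{iR}u_i$. Therefore (5) gives
$$|v_R|^2\le\frac Ca\Big(t^{p-1}y_R^2+\frac LN\,y_R\Big).$$
Impose the conditions $\langle b,v_R\rangle=0$ for the $m$ indices with the largest $y_R$. For the remaining indices $y_R\le Ct^p/m$, and the sum over them satisfies
$$\sum_R|v_R|^2\le C\Big(\frac{t^{3p-1}}{aM}+\frac{Lt^p}{Na}\Big)\le\frac{Ct^{3p-1}}L.\tag{8}$$

*Step 4. Choice of $b$.* Require also that $h$ belong to the given subspace. Altogether we have imposed at most $2m+D\le3m$ linear conditions, so a subspace of $E$ of dimension at least $m$ remains. Apply Lemma 2 in this subspace to the projections of the vectors in (7) and (8). We obtain a unit vector $b$ such that, for all $R$ under consideration,
$$|\langle b,v_R\rangle|\le\beta,\qquad|\langle b,v_R'\rangle|\le\frac\beta{\log N},\qquad\beta=\frac{Ct^{(3p-1)/2}}{M\sqrt L}.$$

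A heavy pair requires $|R|\ge\kappa/(\Lambda N)$, so $v_R\ne0$ for at most $CLt$ shapes. A Haar sum over $s$ shapes, with coefficients bounded by $\beta$, has $L_2$-norm at most $\beta\sqrt s$ and supremum at most $\beta s$. Applying this to the heavy and the light parts gives
$$\|H^\nu\|_2\le C\beta\sqrt{Lt}+CN^{-2},\qquad\|H^\nu\|_\infty\le C\beta Lt+CN^{-2}.$$
Now divide by $\|H\|_2$ and use (6). The two bounds become $Ct^{3p/2}/L$ and $Ct^{(3p+1)/2}/\sqrt L$, which proves the lemma. $\square$

**Proof of Lemma 2.** Assume $S>0$ and put $\beta=5\sqrt{S/m}$. At most $4m/25$ of the vectors are longer than $\beta/2$. Let $Z$ be a standard Gaussian vector in their orthogonal complement, which has dimension $m'\ge m/2$.

By the inequality of Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with Chebyshev's inequality, this gives
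$$P\big(\max_k|\langle Z,v_k\rangle|\le\beta\big)\ge\prod_{|v_k|\le\beta/2}\Big(1-\frac{|v_k|^2}{\beta^2}\Big)\ge e^{-2m/25}.$$
Chernoff's bound gives $P(|Z|^2\le m'/4)\le e^{-m'/4}\le e^{-m/8}$, which is smaller. So some value of $Z$ lies in all the slabs and has $|Z|^2\ge m/8$. Take $b=Z/|Z|$. $\square$

## 3. General matchings

Let $\pi_n$ be the empirical distribution of the pairs $(X_i,T_i)$. Every subsequence contains a further one along which $\pi_n$ converges weakly to a coupling $\pi$ of $F$ and the uniform distribution.

Suppose that, along this subsequence, the projection of the vector $(h(X_i))_i$ onto $\mathcal S_n$ has length $o(\sqrt n)$, where $h$ is continuous. Then $h$ is orthogonal to all $q_k$ in $L_2(F)$, and
$$H_n^*(x)\to\int h(z)\,\mathbb I_{(y\le x)}\,\pi(dz,dy)\quad\text{uniformly in }x.\tag{9}$$
Indeed, taking residuals and then applying $K$ is a contraction which fixes $\mathcal S_n^\perp$. Hence $H_n^*$ differs uniformly by $o(1)$ from $n^{-1}\sum_ih(X_i)\mathbb I_{(T_i\le x)}$. For the positive and negative parts of $h$, the latter functions are monotone and converge pointwise to continuous limits. So they converge uniformly.

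The matchings in the next proposition are arbitrary. In particular, it covers optimal transport for any cost, and it covers random matchings realisation by realisation.

**Proposition 1.** *Let $p\ge2$, and let the model and the functions $r_k$ be as in Section 1.*

*(i) Let $F$ be uniform on $N\ge N_0(p,\delta,d)$ points which are $\delta$-separated. For every sequence of matchings there is an alternative with $\|H\|_2=1$ such that, for infinitely many $n$,*
$$\|H_n^*\|_2\le C\frac{(\log\log N)^{2p}}{(\log N)^{p-1}},\qquad\|H_n^*\|_\infty\le C\frac{(\log\log N)^{2p}}{(\log N)^{(p-1)/2}},$$
*where $C=C(p,\delta)$. In particular, the loss is at least $c(\log N)^{p-1}/(\log\log N)^{2p}$.*

*(ii) There is a design, with density positive and infinitely differentiable in the open cube, which has the following property. For every model, every sequence of matchings and every $\eta>0$, there is an alternative with $\|H\|_2=1$ and $\|H_n^*\|_\infty\le\eta$ for infinitely many $n$. In particular, the loss is infinite.*

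Both parts rest on one observation. Let $\phi_1,\dots,\phi_N$ be non-negative continuous functions with $\int\phi_i\,dF=1/N$ and $\sum_i\phi_i\le\Lambda$ $F$-almost everywhere. Consider the functions $h=\sum_ih_i\phi_i$.

Choose an orthonormal basis of $\mathcal S_n$. The inner products of $n^{-1/2}(h(X_j))_j$ with its elements are at most $2d$ uniformly bounded linear functionals of $(h_i)\in\mathbb R^N$. Pass to a subsequence along which these functionals and $\pi_n$ converge. The common kernel of the limiting functionals has codimension at most $2d$. On this kernel, (9) gives $H_n^*\to H^\nu$ uniformly, where
$$\nu_i(B)=N\int\phi_i(z)\,\mathbb I_B(y)\,\pi(dz,dy).$$
These measures satisfy the assumptions of Lemma 1.

To prove (i), take $\phi_i(x_j)=\mathbb I_{(i=j)}$, and apply the lemma with $\Lambda=1$ and $D=2d$.

To prove (ii), for each $j\ge2$ place $N_j$ lattice points in the cube $(2^{-j},2^{1-j})^p$. They are $\delta_j$-separated, with $\delta_j$ independent of $N_j$. Choose $N_j$ so large that Lemma 1, with $\Lambda=2^j$ and $D=j$, gives $\|H^\nu\|_\infty\le1/j$.

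Replace each point by a smooth probability density $b_{ji}$, compactly supported in the same cube. The map $(h_i)\mapsto\|H\|_2$ of Lemma 1 is a norm on a finite-dimensional space. We can therefore make the supports so small that the replacement changes this norm by at most a factor 2, for all vectors at once. Let
$$f=\frac12+\sum_{j\ge2}\frac{2^{-j}}{N_j}\sum_{i=1}^{N_j}b_{ji}.$$
The cubes accumulate only at the origin, so the density $f$ is smooth in $(0,1)^p$.

Given $d$ and $\eta$, take $j>\max(2d,2/\eta)$ and $\phi_i=b_{ji}/(N_jf)$. Then $\sum_i\phi_i\le2^j$. The observation above yields an alternative with $\|H\|_2\ge1/2$ and $\lim\|H_n^*\|_\infty\le1/j$ along a subsequence. It remains to rescale it. $\square$

## 4. The case of thinned matchings

We now extend the second matching of the introductory example, which is a form of rejection sampling. Write $B_0=[0,3/4]^p$, and assume that
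$$q_1=r_1=1,\qquad r_2,\dots,r_d\text{ vanish on }B_0.\tag{10}$$
Thus the model has an intercept. The functions $r_k$ can be chosen once for all designs.

Here and in the next section, we verify the null limit as follows. The covariance operators of $w_n^*$ converge together with their traces, so $w_n^*$ is tight in $L_2[0,1]^p$. For bounded $g$, write $\int gw_n^*\,dx=\sum_ia_{ni}\epsilon_i$. By Lindeberg's theorem, $w_n^*\to w^*$ in distribution in $L_2[0,1]^p$ as soon as
$$\max_i|a_{ni}|\to0\quad\text{for every bounded }g.\tag{11}$$

**Lemma 3.** *Assume (10). Let $\nu_z$ be a probability kernel with values in $B_0$ such that $\bar\nu=\int\nu_z\,dF(z)$ has density at most $\Lambda$. Then there are matchings for which (11) holds and, for every alternative, $H_n^*\to H^\nu/\Lambda$ uniformly, where*
$$H^\nu(x)=\int h(z)\,\nu_z([0,x])\,dF(z).$$

The proof is given at the end of the section.

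**Proposition 2.** *Assume (10). In each of the following cases there are matchings, depending on $F$, for which $w_n^*\to w^*$ in distribution in $L_2[0,1]^p$ under the hypothesis, and the loss is at most*

*(i) $C(p)\sup f$, if $F$ has a bounded density $f$;*

*(ii) $C(p,\delta)(\log N)^{p-1}$, if $F$ is uniform on $N\ge2$ points which are $\delta$-separated;*

*(iii) $C(p)(\log N)^{3(p-1)/2}$, if $F$ is any distribution on $N\ge2$ points.*

To prove (i), let $\nu_z$ be the unit mass at $3z/4$. Then $\Lambda=(4/3)^p\sup f$, and $H^\nu(x)=H(4x/3)$ on $B_0$.

To prove (ii), first move the points into $[1/4,1/2]^p$ by the map $z\mapsto(1+z)/4$ in each coordinate. This replaces $\delta$ by $4^{-p}\delta$ and reduces $\|H\|_2$ by at most a factor $2^p$. So we may assume that the points lie in this smaller cube.

For signed measures $\mu$ on $B_0$,
$$\|\mu([0,\cdot])\|_2^2\asymp\int_{\mathbb R^p}|\hat\mu(\omega)|^2\prod_l(1+\omega_l^2)^{-1}d\omega.\tag{12}$$
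In dimension one, the two sides are the squared dual norms of the Sobolev spaces $\{\phi\in W^{1,2}[0,1]:\phi(1)=0\}$ and $W^{1,2}(\mathbb R)$. These spaces have the same restrictions to $[0,3/4]$, with equivalent norms. Tensor products preserve the order between positive definite kernels, which gives (12) in dimension $p$.

For $k\in\{0,1,\dots\}^p$ put $s(k)=\sum_lk_l$. Let $\Omega_k$ be the set where $2^{k_l-1}\le|\omega_l|<2^{k_l}$ for all $l$, the lower bound being omitted if $k_l=0$. The right side of (12) is of the same order as $\sum_jE_j(\mu)$, where
$$E_j(\mu)=4^{-j}\sum_{s(k)=j}\int_{\Omega_k}|\hat\mu|^2d\omega.$$

We need an inequality of the type due to Ingham (1936). There is $\gamma=\gamma(p)\ge1$ such that, for points $z_j$ at mutual distances at least $\gamma$ in the maximum norm,
$$\int_Q\Big|\sum_jc_je^{\mathrm i\langle\omega,z_j\rangle}\Big|^2d\omega\asymp\sum_j|c_j|^2$$
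for both $Q=[1/2,1]^p$ and $Q=[-1,1]^p$. To see this, replace $\mathbb I_Q$ by a smooth, non-negative, compactly supported minorant or majorant. Its Fourier transform decays rapidly, so for large $\gamma$ the off-diagonal terms add up to at most half of the diagonal ones.

Choose an integer $J\ge0$ with $2^J\ge\gamma^pN/\delta$ and $2^J\asymp N$. If $s(k)\ge J$, the rescaled points $(2^{k_l}x_{il})_l$ are at mutual distances at least $\gamma$. The correspondingly rescaled set $\Omega_k$ lies between the two cubes $Q$. Thus, for $d\mu=h\,dF$,
$$E_j(\mu)\asymp(j+1)^{p-1}2^{-j}N^{-2}\sum_ih^2(x_i),\qquad j\ge J,$$
and consequently $\sum_{j>J}E_j(\mu)\le CE_J(\mu)$.

For $s(k)=J$, let $\psi_k$ be the product of the symmetric triangular densities with half-widths $2^{-k_l}/4$. Let $\psi$ be the average of these at most $CL$ densities, and let $\nu_z$ have density $\psi(\cdot-z)$. For each $k$, the translates of $\psi_k$ to different $x_i$ have disjoint supports inside $B_0$. So we may take $\Lambda=4^p2^J/N\le C$.

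Each $\hat\psi_k$ is non-negative, and it is at least $c$ where $|\omega_l|\le2^{k_l}$ for all $l$. Hence $\hat\psi\ge c/L$ on every $\Omega_k$ with $s(k)\le J$. It follows that
$$\|H^\nu\|_2^2\ge c\sum_{j\le J}E_j(\mu*\psi)\ge\frac c{L^2}\sum_{j\le J}E_j(\mu)\ge\frac c{L^2}\|H\|_2^2,$$
which proves (ii).

To prove (iii), we borrow the range tree of Bentley (1979). Let the points $x_i$ have masses $f_i$. For each $l<p$, cut $[0,1]$ at the numbers $x_{il}$ and build a balanced binary tree on the resulting intervals. For every internal node, take the normalised function of mean zero which is supported on it, is a negative constant on its left child, and is a positive constant on its right child. Add the constant function.

Products of these functions form an orthonormal system $\varphi_B$, indexed by boxes $B\subset[0,1]^{p-1}$ of at most $L_1\le CL$ shapes. Put $\tau_B(z)=|B|^{-1/2}\int_{x\ge z}\varphi_B(x)\,dx$, where only the first $p-1$ coordinates are used. Then
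$$0\le\tau_B\le1,\qquad\sum_B\tau_B\le L_1,\qquad\sum_B|B|\le L_1.$$
By Parseval's identity,
$$\|H\|_2^2=\sum_B|B|\int_0^1H_B^2(s)\,ds,\qquad H_B(s)=\sum_{i:\,x_{ip}\le s}f_i\,h(x_i)\,\tau_B(x_i).$$

List the pairs $(B,i)$, ordered first by $B$ and then by $x_{ip}$. Give the entry $(B,i)$ the share $\tau_B(x_i)/L_1$ of the atom $x_i$, and append $N$ entries holding the unused shares. Let $S_b$ be the sum, over the first $b$ entries, of $f_ih(x_i)$ times the share. Every $H_B(s)$ is $L_1$ times a difference of two such sums. Therefore
$$\|H\|_2^2\le4L_1^3\sum_bg_bS_b^2$$
for some weights $g_b\ge0$, independent of $h$, with $\sum_bg_b\le1$.

Now lay the list out along $[0,3/4]$. An entry carrying mass $v$ gets an interval of length $3v/8$, and the $b$-th entry is followed by a gap of length $3g_b/8$. Define $\nu_{x_i}$ by spreading each share of $x_i$ uniformly over the product of its interval and $[0,3/4]^{p-1}$. Then $\Lambda\le C$. Moreover, $H^\nu(y)=S_b$ when $y_1$ is in the $b$-th gap and $y_2,\dots,y_p\ge3/4$. So $\|H^\nu\|_2^2\ge c\sum_bg_bS_b^2$, and (iii) follows. $\square$

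**Proof of Lemma 3.** The measure
$$\pi(dz,dy)=\Lambda^{-1}F(dz)\,\nu_z(dy)+F(dz)\big(dy-\Lambda^{-1}\bar\nu(dy)\big)$$
is a coupling of $F$ and the uniform distribution. Partition the cube into small cells whose boundaries are null for both marginals. For each pair of cells $A,B$, match $\lfloor(1-\eta)n\pi(A\times B)\rfloor$ covariates in $A$ with anchors in $B$. This is possible for large $n$. Match the rest arbitrarily. If $\eta$ and the size of the cells tend to zero slowly enough, then $\pi_n\to\pi$.

The functions $q_1(z),\dots,q_d(z),r_2(y),\dots,r_d(y)$ are linearly independent in $L_2(\pi)$. Indeed, $\pi$ is a product measure on $\{y\notin B_0\}$, so an identity $q(z)=r(y)$ between their linear combinations forces both sides to be constant there. Since $r$ vanishes on $B_0$ and has mean zero, the constant is zero.

Thus $\mathcal S_n$ is spanned by vectors with bounded coordinates whose normalised Gram matrix has a non-singular limit. In particular, unit vectors in $\mathcal S_n$ have coordinates $O(n^{-1/2})$. The vector $(a_{ni})_i$ differs from $(n^{-1/2}\int_{x\ge T_i}g\,dx)_i$ by an element of $\mathcal S_n$ of bounded length, which gives (11).

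By (10), every alternative is orthogonal in $L_2(\pi)$ to all the spanning functions. Its projection onto $\mathcal S_n$ therefore has length $o(\sqrt n)$, and (9) applies. The second term of $\pi$ contributes nothing to (9), because $\int h\,dF=0$. $\square$

## 5. Rotation in place of matching

The proof of Proposition 1 uses the fact that $K$ moves at most $2d$ directions. Without this restriction the loss can be kept bounded. The construction uses principal components, as in Durbin and Knott (1972) and Stute (1997). What makes it work is that no design has eigenvalues of larger order than those of the Brownian sheet.

**Proposition 3.** *For every design and model as in Section 1, there are orthogonal matrices $U_n$, not depending on the responses, such that the process (1) with $\hat e=U_n\hat\epsilon$ and $T_i=\xi_i$ has the following properties:*

*(i) the covariance matrix of $\hat e$ is the projection onto $\mathcal R_n^\perp$, and under the hypothesis $w_n^*\to w^*$ in distribution in $L_2[0,1]^p$;*

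*(ii) the loss is at most a constant depending only on $p$ and $d$.*

Consider the operator $Ve=n^{-1/2}\sum_ie_i\mathbb I_{(X_i\le\cdot)}$ from $\mathcal Q_n^\perp$ to $L_2[0,1]^p$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its squared singular values; their sum is at most 1.

In the expansion (4) of $Ve$, the terms with $|R|\ge2^{-j}$, $j\ge1$, define an operator of rank at most $C2^jj^{p-1}$. The squared Hilbert–Schmidt norm of the remainder is at most
$$\sum_{|R|<2^{-j}}|R|\,\frac1n\sum_i\tau_R^2(X_i)\le C2^{-j}j^{p-1}.$$
Take the largest $j$ for which the rank bound is at most $k/2$, and use $\lambda_k\le1$ if there is none. We obtain, for arbitrary covariates,
$$\lambda_k\le C(p)\,k^{-2}\log^{2p-2}(k+1).\tag{13}$$

Define $\lambda_k^*$ in the same way, using the anchors and $\mathcal R_n^\perp$. Denote the corresponding singular vectors by $u_k^*\in\mathcal R_n^\perp$ and $\varphi_k^*\in L_2[0,1]^p$. For fixed $k$, $\lambda_k^*$ converges to the $k$-th covariance eigenvalue of $w^*$. This is at least the $(k+d)$-th eigenvalue of the Brownian sheet.

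The eigenvalues of the sheet are $\prod_l(\pi(k_l-\frac12))^{-2}$ with $k_l\ge1$. The number of multi-indices with $\prod_lk_l\le s$ is of order $s\log^{p-1}s$. Therefore
$$\lim_{n\to\infty}\lambda_k^*\ge c(p,d)\,k^{-2}\log^{2p-2}(k+1).\tag{14}$$

Next we choose an orthonormal basis $(u_k)$ of $\mathcal Q_n^\perp$. Begin with the singular vectors $u_1,\dots,u_m$ of $V$ for which $\lambda_k\ge n^{-1/4}$. The vector $\lambda_ku_k$ is the projection onto $\mathcal Q_n^\perp$ of $\Gamma u_k$, where the entries $\Gamma_{ij}=n^{-1}\int\mathbb I_{(X_i\le x)}\mathbb I_{(X_j\le x)}dx$ lie in $[0,1/n]$. This projection is bounded in the maximum norm, since the $q_k$ are bounded and their Gram matrix has a non-singular limit. So these $u_k$ have coordinates $O(n^{-1/4})$.

Choose each further $u_k$ as a normalised extreme point of the section of $[-1,1]^n$ orthogonal to $\mathcal Q_n$ and to $u_1,\dots,u_{k-1}$. Such a point has at least $n-d-k+1$ coordinates equal to $\pm1$. Hence $\max_i|u_{ki}|\to0$ for every fixed $k$. Let $U_n$ map $u_k$ to $u_k^*$ for all $k$, and $\mathcal Q_n$ onto $\mathcal R_n$.

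To prove (i), note that the covariance matrix is as stated by construction. The vector of coefficients in (11) is $\sum_k\sqrt{\lambda_k^*}\,\langle g,\varphi_k^*\rangle u_k$. Since $\lambda_k^*\le1/k$, for any $k_0$ its coordinates are bounded by
$$\|g\|_2\Big(\sum_{k\le k_0}\max_i|u_{ki}|+k_0^{-1/2}\Big).$$
Letting $n$ and then $k_0$ tend to infinity gives (11).

To prove (ii), put $c_k=n^{-1/2}\sum_ih(X_i)u_{ki}$, so that $\sum_kc_k^2\le\|h\|_\infty^2$. Then
$$\|H_n\|_2^2\le\sum_{k\le m}\lambda_kc_k^2+n^{-1/4}\|h\|_\infty^2,\qquad\|H_n^*\|_2^2=\sum_k\lambda_k^*c_k^2.$$
By (13) and (14), $\lambda_k\le C(p,d)\lambda_k^*$ for all $k\le k_0$ once $n$ is large. Since also $\lambda_k\le1/k$,
$$\|H\|_2^2\le C(p,d)\liminf_n\|H_n^*\|_2^2+\|h\|_\infty^2/k_0.$$
It remains to let $k_0\to\infty$. $\square$

## 6. On consequences for power

Multiply the alternative of Proposition 1(ii) by $\eta^{-1/2}$. Under the hypothesis $E\|\hat w_n\|_2^2\le1$, so the Cramér–von Mises type test which rejects when $\|\hat w_n\|_2^2>1/\alpha$ has level at most $\alpha$. Its limiting power against this alternative tends to 1 as $\eta\to0$. Yet, for infinitely many $n$, the alternative moves the whole path of $w_n^*$ by at most $\eta^{1/2}$. Neither the Kolmogorov–Smirnov statistic nor the $L_2$-norm of $w_n^*$ changes by more than this amount.

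For each $n$, the passage from $\hat\epsilon$ to $\hat e$ is one-to-one, as Khmaladze (2020) points out. Our bounds concern the norms on which standard tests are based, and these are not protected by invertibility. For the $L_2$-norm and lattice designs, under (10), Propositions 1(i) and 2(ii) show that the best matching costs a factor $(\log N)^{2(p-1)+o(1)}$ in sample size against its least favourable alternative. The rotation of Proposition 3 costs a bounded factor.

Two questions remain open. Under (10), the exponent of $\log N$ in the best attainable loss for the least favourable $N$-point design lies between $p-1$ and $3(p-1)/2$, and we have not determined it. For the supremum norm, Proposition 1 gives a lower bound with exponent $(p-1)/2$, which we do not claim to be sharp, and Proposition 3 makes no assertion about that norm.
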